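\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\rb}{\boldsymbol{\rho}}
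\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Randomized Smoothing without a Lipschitz Constant:\\ A Gradient-Free Method That Is Optimal among All Local Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xia, Lin and Deng showed that randomized smoothing reaches a $(\delta,\epsilon)$-Goldstein stationary point of a locally Lipschitz function with $\tilde{\Ocal}(d^{3/2}\delta^{-1}\epsilon^{-3})$ function values. They need bounded level sets and a known bound on the growth of the subgradients, and this bound enters the hidden constant. We remove both requirements and reduce $d^{3/2}$ to $d$. With high probability, our method returns a stationary point after $\tilde{\Ocal}(d\Delta L^2\delta^{-1}\epsilon^{-3})$ evaluations. Here $\Delta$ is the initial gap of the smoothed objective and $L$ is an unknown slope, measured only at distances of order $\delta/\sqrt d$ and above. Moreover, for constant failure probability and $d\gtrsim\log(\Delta/(\delta\epsilon))$, the method never uses more than $\Ocal(d^2\Delta^3\delta^{-3}\epsilon^{-3})$ evaluations, however steep the function is. We prove that the second bound is optimal up to a constant, and that the first, capped by the second, is optimal up to one logarithm when $L\ge\Delta/\delta$. The lower bounds hold for all randomized algorithms, even those that are given a valid Lipschitz constant and observe the function on a neighborhood of each query. Thus, for guarantees that do not depend on a Lipschitz constant, exact derivatives of every order are worth no more than function values.
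\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{pb}
\min_{\xb\in\R^d}\ f(\xb)
\end{equation}
for a function $f$ that is locally Lipschitz and has a finite infimum $f^\star$. Neither smoothness nor convexity is assumed. The goal is to find a $(\delta,\epsilon)$-Goldstein stationary point from a starting point $\xb_1$, using exact function values.

Most complexity bounds for \eqref{pb} involve a global Lipschitz constant. Xia, Lin and Deng~\cite{xia2025} replaced it by the $(\alpha,\beta)$ subgradient growth condition
\begin{equation}\label{growth}
\sup_{\zeta\in\partial f(\xb)}\norm{\zeta}\le\alpha(\xb),\qquad
|\alpha(\xb)-\alpha(\yb)|\le\beta(\xb,\norm{\xb-\yb}),
\end{equation}
with $\alpha,\beta$ continuous and $\beta$ nondecreasing in its second argument. Their strongest result, Theorem~3, concerns a variance-reduced method. If the smoothed objective is level-bounded, then with high probability some iterate is stationary after $\tilde{\Ocal}(d^{3/2}\delta^{-1}\epsilon^{-3})$ evaluations. The stepsizes are computed from $\alpha$ and $\beta$, and the authors ask for a method that does without them. The hidden constant is polynomial in the size of $\alpha$ and $\beta$ on a level set, so a Lipschitz constant still governs the bound.

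This leads to the following question. \emph{What does it cost to find a Goldstein stationary point if the guarantee may not depend on the size of the subgradients at all, and does access to derivatives lower that cost?}

Let $\Delta$ bound the initial gap of the smoothed objective, as in \cite{xia2025}, and put $N=\Delta/(\delta\epsilon)$. Our contributions are as follows.

First, we replace \eqref{growth} by the \emph{coarse slope} $L$, which ignores the behavior of $f$ at distances below $\delta/\sqrt d$. It is at most the constant supplied by \eqref{growth} and can be arbitrarily smaller.

Second, we give a randomized smoothing-based truncated gradient-free method (RS-TGF). It uses neither $\alpha$, $\beta$ nor $L$, and it does not need bounded level sets. With high probability it stops at a stationary point after
\begin{equation}\label{rate}
\tilde{\Ocal}\Big(\frac{d\,\Delta\,\bar L^2}{\delta\epsilon^3}\Big)
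\ \text{ evaluations},\qquad
\bar L=\max\Big\{\epsilon,\ \min\Big\{L,\frac{\sqrt d\,\Delta}{\delta}\Big\}\Big\}
\end{equation}
(Theorem~\ref{thm:upper}). This improves the bound of \cite{xia2025} by a factor $\sqrt d$, and it stays bounded as $L\to\infty$.

Third, we show that \eqref{rate} is optimal up to its logarithm when $L\ge\Delta/\delta$ and $d\gtrsim\log N$, for \emph{every local oracle} (Theorem~\ref{thm:lower}). Over all locally Lipschitz functions the bounds agree up to a constant. The complexity is
\[
\Theta\Big(\frac{d^2\Delta^3}{\delta^3\epsilon^3}\Big),
\]
whether the oracle returns values alone or also subgradients and higher derivatives. If the smoothed gap is replaced by $f(\xb_1)-f^\star$, no finite bound exists (Theorem~\ref{thm:point}).

\subsection{Related works}

\textbf{Randomized smoothing.}
For globally Lipschitz functions, Lin, Zheng and Jordan~\cite{lin2022} obtained the rate $d^{3/2}\delta^{-1}\epsilon^{-4}$, and Chen, Xu and Luo~\cite{chen2023} obtained $d^{3/2}\delta^{-1}\epsilon^{-3}$. Kornowski and Shamir~\cite{ks2024} reached $d\delta^{-1}\epsilon^{-3}$ by feeding the two-point estimator~\cite{flaxman2005,shamir2017} to the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona~\cite{cutkosky2023}. The inner loop of our method is theirs. We add a truncation of the objective and a stopping test whose validity needs no bound on the function.

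\textbf{Beyond global Lipschitz continuity.}
Besides \cite{xia2025}, Lei, Pong, Sun and Yue~\cite{lei2024} treat polynomially growing subgradients, with bounds that depend on the polynomial. Smoothing methods for discontinuous objectives~\cite{andrieu2025,mollified2026} use other stationarity criteria. For first-order methods, Diakonikolas and Guzm\'an~\cite{dg2024} note that an unknown regularity constant can be estimated adaptively, and Padmanabhan, Song and Zhang~\cite{padmanabhan2026} avoid such a search altogether. Their bounds remain polynomial in that constant. Our search over the slope is the usual doubling scheme.

\textbf{Lower bounds.}
The dimension-free first-order rate $\delta^{-1}\epsilon^{-3}$ for Lipschitz functions~\cite{zhang2020,davis2022} was shown by Kornowski~\cite{kornowski2026} to be optimal among zero-respecting algorithms. For \emph{stochastic} function values, Zhang et al.~\cite{zhang2026} (on a ball) and Xia and Yuan~\cite{xiayuan2026} (on $\R^d$) proved $\Omega(d\delta^{-1}\epsilon^{-3})$ in certain parameter ranges. For exact values, \cite{xiayuan2026} gives $\Omega(dN)$ in a similar range.

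As in \cite{xiayuan2026}, we multiply a number of stages by an information cost per stage. We also use several older ideas: a hidden valley in a landscape that slopes back to the start~\cite{aldous1983,vavasis1993}, random directions revealed one at a time~\cite{carmon2020}, the $d^2$ cost of noisy value queries~\cite{shamir2013}, and the control of mutual information by Fisher information through a log-Sobolev inequality~\cite{aras2019}. Functions with the same gradient at every query are used against deterministic algorithms in \cite{jordan2023}. The step that we believe to be new builds a noisy oracle into one deterministic Lipschitz function, in a way that withstands randomized algorithms with local oracles and creates no easy stationary points.

\subsection{Organization}

Section~\ref{sec:coarse} defines the coarse slope, and Section~\ref{sec:smooth} studies the smoothing of a truncated objective. Section~\ref{sec:alg} gives the method and its complexity. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

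\subsection{Notation and preliminaries}

The norm is Euclidean, $\B_\delta(\xb)$ is a closed ball, $\Sph^{d-1}$ is the unit sphere, and $\U(\cdot)$ is the uniform distribution. The letters $c,C$ denote positive absolute constants that may change from line to line. With $\partial f$ the Clarke subdifferential~\cite{clarke1990}, let
$\partial_\delta f(\xb)=\operatorname{conv}\bigcup_{\yb\in\B_\delta(\xb)}\partial f(\yb)$.
A point $\xb$ is \emph{$(\delta,\epsilon)$-Goldstein stationary} if this set contains a vector of norm at most $\epsilon$. We write ``stationary'' when the parameters are clear.

Throughout, $r=\delta/2$, $\ub\sim\U(\B_1(0))$ and $\wb\sim\U(\Sph^{d-1})$. The smoothing of a function $h$ is $h_r(\zb)=\E\, h(\zb+r\ub)$. We use three standard facts.
\begin{itemize}
\item[(F1)] If $h$ is locally Lipschitz, then $h_r$ is continuously differentiable and $\nabla h_r(\zb)=\frac dr\E[h(\zb+r\wb)\wb]$ \cite{flaxman2005,lin2022}.
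\item[(F2)] (See \cite{ball1997,bgl2014,vershynin2018}.) For a unit vector $\vb$, we have $\E\inner{\wb}{\vb}^2=1/d$, $\E\inner{\wb}{\vb}^4\le3/d^2$ and $\Pbb(\inner{\wb}{\vb}\ge\frac12)\le e^{-d/8}$. If $h$ is $1$-Lipschitz, then $\Pbb(|h(\wb)-\E h(\wb)|\ge t)\le2e^{-cdt^2}$ and $\operatorname{Var}h(\ub)\le1/(d+1)$. The variance bound is the Poincar\'e inequality on $\Sph^{d+1}$, whose uniform measure projects to the law of $\ub$. For $d\ge2$ and Lipschitz $h$ on the sphere,
\[
\operatorname{Ent}(h^2):=\E[h^2\log h^2]-\E h^2\log\E h^2\le\tfrac{2}{d-1}\,\E\norm{\nabla h}^2 .
\]
\item[(F3)] (Maximal Azuma inequality for sub-Gaussian increments.) If $X_t$ is adapted to $(\Fcal_t)$ and $\E[\exp(X_t^2/b^2)\mid\Fcal_{t-1}]\le2$, then
\[
\Pbb\Big(\max_{t\le M}\Big|\sum_{i\le t}\big(X_i-\E[X_i\mid\Fcal_{i-1}]\big)\Big|\ge a\Big)\le2e^{-ca^2/(Mb^2)}.
\]
\end{itemize}

\section{Coarse Lipschitz continuity}\label{sec:coarse}

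A random point of a ball of radius $r$ moves by about $r/\sqrt d$ in any fixed direction. This is the scale at which we measure regularity.

\begin{defn}
The coarse slope of $f$ at $\zb$ is
\[
L(\zb)=\sup_{\xb,\yb\in\B_r(\zb)}\frac{|f(\xb)-f(\yb)|}{\norm{\xb-\yb}+\delta/\sqrt d}.
\]
\end{defn}

This number is finite for every continuous $f$, so it imposes no assumption.

\begin{exam}\label{ex:growth}
Under \eqref{growth}, all subgradients on $\B_r(\zb)$ have norm at most $\alpha(\zb)+\beta(\zb,r)$. Hence $L(\zb)\le\alpha(\zb)+\beta(\zb,r)$.
\end{exam}

\begin{exam}
If $f=f_0+f_1$ with $f_0$ being $L_0$-Lipschitz and $|f_1|\le A$, then $L(\zb)\le\max\{L_0,2A\sqrt d/\delta\}$. The subgradients of $f_1$ play no role.
\end{exam}

We handle stationarity through monotonicity along a direction, a property that involves no upper bound on the subgradients. Say that $f$ \emph{rises at rate $a$ along $\vb$} on a convex set if $f(\yb+t\vb)-f(\yb)\ge at$ whenever $t\ge0$ and both points lie in the set. The following lemma is standard.

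\begin{lem}\label{lem:mono}
If $\xb$ is not $(\delta,\epsilon)$-Goldstein stationary, then $f$ rises at rate $\epsilon$ along some unit vector on $\B_\delta(\xb)$. Conversely, if $f$ rises at a rate larger than $\epsilon$ along a unit vector on $\B_{2\delta}(\xb)$, then $\xb$ is not $(\delta,\epsilon)$-Goldstein stationary.
\end{lem}

\section{Randomized smoothing with truncation}\label{sec:smooth}

For a level $q\in\R$, put $h=\min\{f,q\}$ and $F=h_r$. Given a trial slope $\lambda>0$, define
\[
\varphi(\zb,\wb)=\frac d{2r}\big(h(\zb+r\wb)-h(\zb-r\wb)\big),\qquad
\gb_\lambda(\zb,\wb)=\varphi_\lambda(\zb,\wb)\,\wb,
\]
where $\varphi_\lambda$ is the projection of $\varphi$ onto $[-\sqrt d\lambda,\sqrt d\lambda]$. By (F1), $\E[\varphi(\zb,\wb)\wb]=\nabla F(\zb)$. A sample is \emph{clipped} if $|\varphi|>\sqrt d\lambda$.

Both truncation and clipping can make the estimator small at a point that is not stationary for $f$. The next result controls this effect by two probabilities that can be estimated from samples:
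\[
\mu(\zb)=\Pbb\big(f(\zb+r\ub)<q\big),\qquad
\nu_\lambda(\zb)=\Pbb\big(|\varphi(\zb,\wb)|>\sqrt d\lambda\big).
\]

\begin{prop}\label{prop:reflect}
If $f$ rises at rate $\epsilon$ along a unit vector $\vb$ on $\B_r(\zb)$, then for all $q$ and $\lambda$,
\[
\E\inner{\gb_\lambda(\zb,\wb)}{\vb}\ \ge\ \epsilon\Big(\mu(\zb)-12\,\nu_\lambda(\zb)-\frac18\Big).
\]
\end{prop}

\begin{rem}
The usual estimate of clipping bias involves the size of the clipped values. Here only their frequency appears. The proof pairs each $\wb$ with its reflection in the hyperplane $\vb^\perp$. Every pair contributes a nonnegative amount, and clipping preserves that sign.
\end{rem}

\section{Algorithm and convergence analysis}\label{sec:alg}

\subsection{The RS-TGF method}

Let $C_0$ be a sufficiently large absolute constant, and set
\[
N=\frac{\Delta}{\delta\epsilon},\qquad \ell=\log\frac{2N}p,\qquad
R=\lfloor16N\rfloor+1,\qquad J=\big\lceil\log_2(10\sqrt d\,N)\big\rceil .
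\]
Algorithm~\ref{alg} makes one \emph{pass} for each trial slope. A pass consists of $R$ \emph{blocks}. Each block travels a distance of at most $r$ and then tests its own starting point.

\begin{algorithm}[ht]
\caption{RS-TGF}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\xb_1$, $\delta$, $\epsilon$, $\Delta$, $p$.
\STATE Evaluate $f$ at $\lceil\log_2(4/p)\rceil$ independent points from $\U(\B_r(\xb_1))$. Let $q$ be the least value plus $8\Delta$.
\FOR{$j=0,\dots,J$}
\STATE Set $\lambda=2^j\epsilon$, $M=\lceil C_0(d+\ell)\lambda^2/\epsilon^2\rceil$, $\eta=r/(\sqrt d\,\lambda M^{3/2})$ and $\xb=\xb_1$.
\FOR{$k=1,\dots,R$}
\STATE Set $\yb_0=\xb$ and $\mb_1=0$.
\FOR{$t=1,\dots,M$}
\STATE \textbf{Draw} $s_t\sim\U([0,1])$, $\wb_t\sim\U(\Sph^{d-1})$ and $\ub_t\sim\U(\B_1(0))$ independently.
\STATE Set $\zb_t=\yb_{t-1}+s_t\mb_t$ and $\gb_t=\gb_\lambda(\zb_t,\wb_t)$.
\STATE Set $I_t=\one\{f(\zb_t+r\ub_t)<q\}$ and $I_t'=\one\{|\varphi(\zb_t,\wb_t)|>\sqrt d\lambda\}$.
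\STATE \textbf{Update:} $\yb_t=\yb_{t-1}+\mb_t$ and $\mb_{t+1}=\operatorname{proj}_{\B_{r/M}(0)}(\mb_t-\eta\gb_t)$.
\ENDFOR
\STATE \textbf{If} $\sum_tI'_t=0$, $\sum_tI_t\ge M/2$ and $\norm{\sum_t\gb_t}\le M\epsilon/4$, \textbf{return} $\xb$. Otherwise set $\xb=\yb_M$.
\ENDFOR
\ENDFOR
\STATE Report failure.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $f$ be locally Lipschitz with infimum $f^\star>-\infty$. Let $\delta,\epsilon>0$, $p\in(0,1)$ and $\Delta\ge\max\{f_r(\xb_1)-f^\star,\delta\epsilon\}$. Put
\[
Q=\{\zb\in\B_{9\Delta/\epsilon}(\xb_1):f_r(\zb)\le f^\star+2\Delta\},\qquad L=\sup_{\zb\in Q}L(\zb),
\]
and define $\bar L$ as in \eqref{rate}. With probability at least $1-p$, Algorithm~\ref{alg} returns a $(\delta,\epsilon)$-Goldstein stationary point of $f$ after at most
\begin{equation}\label{b1}
C\,\frac{d\,\Delta\,\bar L^2}{\delta\epsilon^3}\,\log\frac{2dN}{p}
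\end{equation}
evaluations of $f$. In every run, the number of evaluations is at most
\begin{equation}\label{b2}
C\,d\Big(d+\log\frac{2N}p\Big)\frac{\Delta^3}{\delta^3\epsilon^3}.
\end{equation}
\end{thm}

\begin{rem}
By Example~\ref{ex:growth}, $L$ is at most the supremum of $\alpha(\zb)+\beta(\zb,r)$ on $\{f_r\le f^\star+2\Delta\}$. This is the quantity that level-boundedness keeps finite in \cite{xia2025} and that is treated there as a constant. In that convention, \eqref{b1} reads $\tilde{\Ocal}(d\delta^{-1}\epsilon^{-3})$. The comparison is at equal smoothing radius. We smooth at half the Goldstein radius, so the hypotheses of \cite{xia2025} at radius $\delta$ give a $(2\delta,\epsilon)$-stationary point. The guarantee of \cite{xia2025} concerns the iterate with the smallest smoothed gradient, which the method does not observe. Algorithm~\ref{alg} identifies its output.
\end{rem}

\subsection{Unknown initial gap}

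The stopping test remains valid if the input $\Delta$ is too small. This input can therefore be removed as well.

\begin{cor}\label{cor:free}
Let $\Delta$ be the least number $2^i\delta\epsilon$, $i\ge0$, that is at least $f_r(\xb_1)-f^\star$. There is a method with inputs $\xb_1,\delta,\epsilon,p$ only that, with probability at least $1-p$, returns a $(\delta,\epsilon)$-Goldstein stationary point within $C\log^2(2N)$ times the number of evaluations in \eqref{b1}.
\end{cor}

Both results are proved in Appendix~\ref{app:upper}.

\section{Lower complexity bounds}\label{sec:lower}

An oracle is \emph{local} if it gives the same answer at $\xb$ for any two functions that agree on some neighborhood of $\xb$. Values, the whole Clarke subdifferential and all existing derivatives are examples. A \emph{local algorithm} is a measurable randomized procedure that queries a local oracle adaptively, anywhere in $\R^d$, and then outputs an arbitrary point.

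\begin{thm}\label{thm:lower}
There are absolute constants $c,C$ with the following property. Suppose that $N=\Delta/(\delta\epsilon)\ge C$, $d\ge C\log N$ and $L\ge\Delta/\delta$, and let $\bar L=\min\{L,\sqrt d\Delta/\delta\}$. There is a finite number $L_f$, depending only on these parameters, such that for every local algorithm making at most
\[
c\,\frac{d\,\Delta\,\bar L^2}{\delta\epsilon^3}
\]
queries, there is a coercive $L_f$-Lipschitz function $f$ with
\[
\sup_{\B_\delta(\xb_1)}f-f^\star\le\Delta,\qquad \sup_{\zb\in\R^d}L(\zb)\le L,
\]
on which the output is $(\delta,\epsilon)$-Goldstein stationary with probability at most $1/4$.
\end{thm}

Taking $L=\sqrt d\Delta/\delta$ here and $p=1/3$ in \eqref{b2} gives the minimax rate.

\begin{cor}\label{cor:minimax}
Let $N\ge C$ and $d\ge C\log N$, and fix any local oracle whose answer includes the function value. Over all locally Lipschitz functions with $f_r(\xb_1)-f^\star\le\Delta$, the number of queries necessary and sufficient to find a $(\delta,\epsilon)$-Goldstein stationary point with probability $2/3$ is $\Theta(d^2\Delta^3\delta^{-3}\epsilon^{-3})$.
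\end{cor}

\begin{rem}
The hard functions satisfy every assumption of \cite{xia2025}, with $\alpha\equiv L_f$ and $\beta\equiv0$. Since $L_f$ is fixed before the algorithm, the bound applies to methods that know $\alpha$ and $\beta$. Our $L_f$ is exponentially large in the number of queries, so there is no conflict with the first-order bounds of \cite{zhang2020,davis2022}. In particular, we claim optimality in terms of the coarse slope, not in terms of the ordinary Lipschitz constant.
\end{rem}

The same construction shows that the pointwise gap cannot take the place of the smoothed gap.

\begin{thm}\label{thm:point}
Let $d\ge50$ and $\Delta\ge10^7\delta\epsilon$. For every $T$ there is a finite $L_f$ such that, for every local algorithm making at most $T$ queries, there is a coercive $L_f$-Lipschitz function with $f(\xb_1)-f^\star\le\Delta$ on which the output is $(\delta,\epsilon)$-Goldstein stationary with probability at most $1/4$.
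\end{thm}

The proofs, in Appendix~\ref{app:lower}, have three steps. In units where $\delta$ and $\epsilon$ are constants, we first build a valley with about $N$ hidden gates. Only a slope of constant size points toward the next gate. We then show that, if values are observed with noise of size $\sigma$, each gate costs about $d^2\sigma^2$ queries. Finally we make the noise part of the function. It oscillates rapidly along a hidden direction orthogonal to the descent directions, and a tilted staircase makes the gradient the same at every point that the algorithm is likely to query.

\section{Conclusion and future work}\label{sec:concl}

Truncated randomized smoothing needs neither a growth condition nor bounded level sets, and it attains linear dependence on the dimension in terms of a coarse slope that it does not know. Its worst case over all locally Lipschitz functions is $\Theta(d^2\Delta^3\delta^{-3}\epsilon^{-3})$, and no local oracle does better once $d\gtrsim\log N$.

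Three questions remain open here. We have no matching lower bound for $d\ll\log N$. For $C\epsilon\le L<\Delta/\delta$, Theorem~\ref{thm:lower} with $L\delta$ in place of $\Delta$ gives only $\Omega(dL^3/\epsilon^3)$. Finally, we have not determined the smallest Lipschitz constant at which derivatives stop being useful.

\appendix

\section{Proofs for Sections~\ref{sec:coarse} and~\ref{sec:smooth}}

\subsection{Proof of Lemma~\ref{lem:mono}}

Suppose that $\xb$ is not stationary. Let $\vb$ be the normalized element of least norm in the compact convex set $\partial_\delta f(\xb)$. Then $\inner{\zeta}{\vb}>\epsilon$ for every $\zeta$ in this set, and the mean value theorem \cite[Theorem 2.3.7]{clarke1990} gives the first claim.

Conversely, suppose that $f$ rises at rate $a>\epsilon$ along a unit vector $\vb$ on $\B_{2\delta}(\xb)$. Then $\inner{\nabla f}{\vb}\ge a$ at all points of differentiability in the interior of that ball. The inequality passes to limits and convex combinations, so every element of $\partial_\delta f(\xb)$ has norm at least $a$. \qed

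\subsection{Proof of Proposition~\ref{prop:reflect}}

We omit the argument $\zb$. Let $\omega=\inner{\wb}{\vb}$ and $\wb'=\wb-2\omega\vb$. Then $\wb'$ is uniform on the sphere and $\inner{\wb'}{\vb}=-\omega$, so
\begin{equation}\label{pair}
\E\inner{\gb_\lambda}{\vb}=\tfrac12\,\E\big[\omega\big(\varphi_\lambda(\wb)-\varphi_\lambda(\wb')\big)\big].
\end{equation}
Let $\operatorname{len}(\wb)\le2r|\omega|$ be the length of the part of the chord $[\zb+r\wb',\zb+r\wb]$ on which $f<q$. Along $\vb$, the function $h$ is nondecreasing, and it rises at rate $\epsilon$ where $f<q$. For $\omega\ge0$ this gives
\[
h(\zb+r\wb)-h(\zb+r\wb')\ge\epsilon\operatorname{len}(\wb),\qquad
h(\zb-r\wb')-h(\zb-r\wb)\ge\epsilon\operatorname{len}(-\wb).
\]
Add the two inequalities, exchanging $\wb$ and $\wb'$ if $\omega<0$. We obtain
\[
\tfrac12\,\omega\big(\varphi(\wb)-\varphi(\wb')\big)\ge\epsilon A,\qquad
A:=\frac{d|\omega|}{4r}\big(\operatorname{len}(\wb)+\operatorname{len}(-\wb)\big)\in[0,d\omega^2].
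\]

Each of the two hemispheres projects onto the unit ball of $\vb^\perp$ with Jacobian $|\omega|$. By Fubini's theorem, the surface integral of $|\omega|\operatorname{len}(\wb)$ over $\Sph^{d-1}$ is therefore $2r\mu\operatorname{Vol}(\B_1(0))$. The sphere has area $d\operatorname{Vol}(\B_1(0))$, so $\E[|\omega|\operatorname{len}(\wb)]=2r\mu/d$ and $\E A=\mu$. By (F2), $\E A^2\le3$.

Let $E$ be the event that $\wb$ or $\wb'$ is clipped. Then $\Pbb(E)\le2\nu_\lambda$. The integrand in \eqref{pair} is nonnegative everywhere because clipping is monotone, and clipping leaves it unchanged outside $E$. Since $A\one_E\le A^2/24+6\cdot\one_E$,
\[
\E\inner{\gb_\lambda}{\vb}\ge\epsilon\big(\E A-\E[A\one_E]\big)\ge\epsilon\big(\mu-\tfrac18-12\nu_\lambda\big). \tag*{\qed}
\]

\section{Proofs for Section~\ref{sec:alg}}\label{app:upper}

Within a block, $\Fcal_t$ denotes the history through step $t$. The vectors $\yb_{t-1}$ and $\mb_t$ are $\Fcal_{t-1}$-measurable. Put $\gamma=e^{-10(d+\ell)}$. Since $N\ge1$, we have $R\le17N$ and $J+1\le6\sqrt dN$, and hence
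\begin{equation}\label{union}
(J+1)R\gamma\le p/8 .
\end{equation}
Each use of (F3) below gives a probability of at most $2\exp(-cM\epsilon^2/\lambda^2)$. We choose $C_0\ge32^2$ so large that all of these are at most $\gamma$.

\subsection{Validity of the stopping test}

\begin{lem}\label{lem:sound}
Fix any $q\in\R$ and $\lambda\ge\epsilon$. A block that starts at a nonstationary point $\xb$ returns it with probability at most $\gamma$.
\end{lem}

\begin{proof}
Take $\vb$ from Lemma~\ref{lem:mono}. Every $\zb_t$ lies in $\B_r(\xb)$, so $\B_r(\zb_t)\subset\B_\delta(\xb)$. Let
\[
Z_t=\inner{\gb_t}{\vb}-\epsilon I_t+12\epsilon I'_t .
\]
Proposition~\ref{prop:reflect} gives $\E[Z_t\mid\Fcal_{t-1}]\ge-\epsilon/8$. Also $|Z_t|\le\sqrt d\lambda|\inner{\wb_t}{\vb}|+13\epsilon$, so by (F2) the hypothesis of (F3) holds with $b=C\lambda$. If the block returns $\xb$, then $\sum_tZ_t\le M\epsilon/4-M\epsilon/2=-M\epsilon/4$. This is at least $M\epsilon/8$ below the sum of the conditional means, and (F3) applies.
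\end{proof}

\subsection{Termination}

In this subsection, assume that $f_r(\xb_1)\le f^\star+\Delta$, and fix $q$ with
\begin{equation}\label{qgood}
8\Delta\le q-f^\star\le10\Delta .
\end{equation}
Then $F\ge f^\star$, $F(\xb_1)\le f^\star+\Delta$, and
\begin{equation}\label{phimax}
|\varphi|\le10d\Delta/\delta=10dN\epsilon\quad\text{everywhere}.
\end{equation}
Let $\Omega$ be the connected component of $\xb_1$ in $\{\zb\in\B_{9\Delta/\epsilon}(\xb_1):F(\zb)\le f^\star+\frac32\Delta\}$. Markov's inequality for $h-f^\star$ shows that $\mu\ge3/4$ on $\Omega$. Call a pass \emph{adequate} if $\nu_\lambda\le p/(8RM)$ on $\Omega$.

\begin{lem}\label{lem:term}
An adequate pass returns a point with probability at least $1-3p/8$.
\end{lem}

\begin{proof}
For $\zb\in\Omega$, \eqref{phimax} and $RM\ge16C_0dN$ give
\begin{equation}\label{bias}
\norm{\E\gb_\lambda(\zb,\wb)-\nabla F(\zb)}\le10dN\epsilon\,\nu_\lambda(\zb)\le\epsilon/32 .
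\end{equation}
For every unit $\vb$ we have $\E|\inner{\gb_\lambda}{\vb}|\le\sqrt d\lambda\,\E|\inner{\wb}{\vb}|\le\lambda$. Thus $\norm{\nabla F}\le2\lambda$ on $\Omega$.

Consider three events:
\begin{itemize}
\item[(i)] in every block and for every $t$, $\sum_{i\le t}\big(\E[\inner{\gb_i}{\mb_i}\mid\Fcal_{i-1}]-\inner{\gb_i}{\mb_i}\big)\le r\epsilon/32$;
\item[(ii)] in every block, $\sum_t\big(\E[I_t\mid\Fcal_{t-1}]-I_t\big)\le M/4$;
\item[(iii)] no step with $\zb_t\in\Omega$ is clipped.
\end{itemize}
Apply (F3) with $b=C\lambda r/M$ for (i) and with $b=C$ for (ii), and use adequacy for (iii). All three hold with probability at least $1-2R\gamma-p/8\ge1-3p/8$. We assume that they do.

The regret bound for projected online gradient descent~\cite{zinkevich2003} states that, for all $\norm{\mb}\le r/M$ and $t\le M$,
\begin{equation}\label{regret}
\sum_{i\le t}\inner{\gb_i}{\mb_i-\mb}\le\frac{\norm{\mb}^2}{2\eta}+\frac\eta2\sum_{i\le t}\norm{\gb_i}^2\le r\lambda\sqrt{d/M}\le\frac{r\epsilon}{32}.
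\end{equation}
The path of the whole pass has length at most $Rr<9\Delta/\epsilon$, so it stays in the ball used to define $\Omega$.

Suppose that a block starts at $\xb\in\Omega$ with $F(\xb)\le F(\xb_1)$. We show by induction on $t$ that $[\yb_{t-1},\yb_t]\subset\Omega$ and
\begin{equation}\label{descent}
F(\yb_t)\le F(\xb)+\frac{3r\epsilon}{32}-\frac rM\Big\Vert\sum_{i\le t}\gb_i\Big\Vert .
\end{equation}
By the induction hypothesis, $\yb_{t-1}\in\Omega$ and $F(\yb_{t-1})\le f^\star+\frac98\Delta$. Take the longest initial part of $[\yb_{t-1},\yb_t]$ on which $F\le f^\star+\frac32\Delta$. It lies in $\Omega$, so $F$ increases along it by at most $2\lambda r/M\le\Delta/C_0<\frac38\Delta$. By continuity it is the whole segment. Next,
\[
F(\yb_i)-F(\yb_{i-1})=\E[\inner{\nabla F(\zb_i)}{\mb_i}\mid\Fcal_{i-1}].
\]
Summing over $i\le t$ and using \eqref{bias} and (i) gives $F(\yb_t)-F(\xb)\le\sum_{i\le t}\inner{\gb_i}{\mb_i}+r\epsilon/16$. Now \eqref{regret}, with $\mb$ of norm $r/M$ opposite to $\sum_{i\le t}\gb_i$, proves \eqref{descent}.

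All segments of the block lie in $\Omega$. Hence (iii) gives $\sum_tI_t'=0$, and (ii) with $\mu\ge3/4$ gives $\sum_tI_t\ge M/2$. If the block does not return, we must have $\norm{\sum_t\gb_t}>M\epsilon/4$. Then \eqref{descent} yields $F(\yb_M)\le F(\xb)-\delta\epsilon/16$, and the argument applies to the next block. If all $R$ blocks did this, $F$ would drop by more than $\Delta$, which is impossible.
\end{proof}

\begin{lem}\label{lem:adequate}
The last pass is adequate. If $L\le\sqrt d\Delta/\delta$, then so is every pass with $\lambda\ge CL\sqrt{\min\{d,\Lambda\}}$, where $\Lambda=\log(2dN/p)$.
\end{lem}

\begin{proof}
In the last pass $\sqrt d\lambda\ge10dN\epsilon$, so nothing is clipped, by \eqref{phimax}.

Now let $L\le\sqrt d\Delta/\delta$ and $\zb\in Q$. On $\B_r(\zb)$, the function
\[
\tilde f(\xb)=\inf_{\yb\in\B_r(\zb)}\{f(\yb)+L\norm{\xb-\yb}\}
\]
is $L$-Lipschitz, and the definition of the coarse slope gives $0\le f-\tilde f\le L\delta/\sqrt d$.

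We first show that $\Omega\subset Q$. By (F2), the standard deviation of $f(\zb+r\ub)$ is at most $Lr/\sqrt d+L\delta/(2\sqrt d)\le\Delta$. We have $(a-b)_+\le a^2/(4b)$ for $b>0$, and $q-f_r(\zb)\ge6\Delta$. Therefore
\[
f_r(\zb)-F(\zb)=\E\big(f(\zb+r\ub)-q\big)_+\le\Delta/24 .
\]
It follows that $f_r<f^\star+2\Delta$ on $Q\cap\Omega$. So $Q\cap\Omega$ is both open and closed in $\Omega$. It contains $\xb_1$, and hence equals $\Omega$.

Let $\zb\in\Omega$, and define $\tilde\varphi$ as $\varphi$ with $\tilde f$ in place of $f$. Then $|\varphi-\tilde\varphi|\le\sqrt dL$. As a function of $\wb$, $\tilde\varphi$ is odd, $dL$-Lipschitz and bounded by $dL$. Hence $\nu_\lambda(\zb)=0$ for $\lambda\ge2\sqrt dL$, and (F2) gives $\nu_\lambda(\zb)\le2e^{-c\lambda^2/L^2}$ for $\lambda\ge2L$. In every pass $RM\le Cd(d+\ell)N^3$, so $\log(16RM/p)\le C\Lambda$. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

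Each step uses three evaluations, and $M$ grows geometrically from pass to pass. The initialization and all passes up to the one with slope $\lambda$ thus cost at most
\begin{equation}\label{cost}
CN(d+\ell)\lambda^2/\epsilon^2 .
\end{equation}
Since $\lambda\le20\sqrt dN\epsilon$ in every pass, \eqref{b2} follows.

By Markov's inequality, each initial sample has value at most $f^\star+2\Delta$ with probability at least $1/2$. So \eqref{qgood} fails with probability at most $p/4$. By Lemma~\ref{lem:sound} and \eqref{union}, a nonstationary point is returned with probability at most $p/8$. Given \eqref{qgood}, Lemma~\ref{lem:term} shows that the first adequate pass is completed without a return with probability at most $3p/8$. These probabilities sum to less than $p$.

It remains to bound \eqref{cost} at the first adequate pass. If $L>\sqrt d\Delta/\delta$, then $\bar L^2=dN^2\epsilon^2$, and \eqref{b2} implies \eqref{b1} because $d+\ell\le Cd\Lambda$. Otherwise Lemma~\ref{lem:adequate} shows that this pass has $\lambda\le\max\{\epsilon,CL\sqrt{\min\{d,\Lambda\}}\}$. Then \eqref{b1} follows from $(d+\ell)\min\{d,\Lambda\}\le2d\Lambda$. \qed

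\subsection{Proof of Corollary~\ref{cor:free}}

For each $i\ge0$, run a copy of Algorithm~\ref{alg} with gap input $2^i\delta\epsilon$ and failure parameter $p_i=2^{-i-1}p$. Copy $i$ makes one evaluation at every time divisible by $(i+1)^2$, so at most $2t$ evaluations are made by time $t$. Stop when some copy returns a point.

Lemma~\ref{lem:sound} holds for every $q$. Hence copy $i$ returns a nonstationary point with probability at most $p_i$, whether or not its gap input is valid. The copy with $2^i=N$ satisfies Theorem~\ref{thm:upper}, and $\log(2dN/p_i)\le C\log(2dN/p)$ for this copy. A union bound over the copies completes the proof. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

We work with starting point $0$ and the accuracies $\delta_0=1/200$ and $\epsilon_0=1/500$, and rescale at the end. Write
\[
\xb=(a,b,s,\yb),\qquad a,b,s\in\R,\quad\yb=(\yb^0,\yb^1)\in\R^{d-3},
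\]
where each of the two parts of $\yb$ has dimension at least $m=\lfloor(d-3)/2\rfloor$.

\subsection{The valley}

Fix $n\ge1$, and let $H=16(n+2)$ and $K=24H$. Let $\ub_1,\dots,\ub_n$ be independent, with $\ub_i$ uniform on the unit sphere of part $i\bmod2$. Define
\begin{gather*}
t_i=s-16i,\qquad D_i=\norm{\yb^{\,i\bmod2}-\ub_i},\\
W_i=D_i-\tfrac14-|t_i|,\qquad
V_i=K\min\big\{t_i,\ D_i-\tfrac12,\ D_i-\tfrac12+20-t_i\big\},\\
\Gamma=\max\{0,\ W_1,V_1,\dots,W_n,V_n,\ Kt_{n+1}\},\\
\Phi(s,\yb)=\max\Big\{\min\{|s|+H,\ \Gamma-s\},\ \ |s|+H+K(\norm{\yb}-3)\Big\}.
\end{gather*}
The term $V_i$ is a steep barrier with a gate near $\ub_i$, and $W_i$ is the gentle slope that leads to this gate. For $1\le k\le n$, let $\Phi_k$ be defined as $\Phi$, with $\Gamma$ replaced by
\[
\Gamma_k=\max\{0,\ W_1,V_1,\dots,W_{k-1},V_{k-1},\ W_k,\ Kt_k\}.
\]
The function $\Phi_k$ depends only on $\ub_1,\dots,\ub_k$, and it is $1$-Lipschitz in $\ub_k$. Also, $\Gamma$ is $\sqrt2K$-Lipschitz in $(s,\yb)$, and $\Phi(0)=0$.

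Let $\Gamma'$ be $\Gamma$ or one of the $\Gamma_k$. If $s>H$, then $\Gamma'\ge Kt_{n+1}=K(s-H+16)>2s+H$. Therefore
\begin{equation}\label{low}
\Gamma'-s\le|s|+H\quad\Longrightarrow\quad s\le H\ \text{ and }\ \Gamma'\le3H=K/8 .
\end{equation}
Since $\Gamma'\ge0$, the inner minimum lies in $[\,|s|-2H,\ |s|+H\,]$. Consequently
\begin{equation}\label{sandwich}
\Phi^+-3H\le\Phi,\ \Phi_k\le\Phi^+,\qquad\text{where }\Phi^+=|s|+H+K(\norm{\yb}-3)_+ .
\end{equation}
The function $\Phi^+$ does not depend on the $\ub_i$.

\begin{lem}\label{lem:hide}
At a point where $D_j\ge3/4$ for all $k\le j\le n$, we have $\Phi=\Phi_k$.
\end{lem}

\begin{proof}
Both functions equal $\Phi^+$ if $\norm{\yb}\ge3$. So let $\norm{\yb}<3$, which gives $D_j\le4$ for all $j$.

If $t_k\le1/8$, then $V_k=Kt_k$ and all terms with index above $k$ are negative. Hence $\Gamma=\Gamma_k$.

If $t_k>1/8$, then $\Gamma_k>K/8$. Let $j\in\{k,\dots,n+1\}$ be the largest index with $t_j>1/8$. If $j=n+1$, then $\Gamma>K/8$. Otherwise $t_j<20$, so again $\Gamma\ge V_j=K\min\{t_j,D_j-\frac12\}>K/8$. By \eqref{low}, both inner minima equal $|s|+H$.
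\end{proof}

\begin{lem}\label{lem:valley}
Suppose that $D_n\ge3/4$ at $(\bar s,\bar\yb)$, and let $B$ be the ball of radius $1/100$ around this point. There is a vector $\vb=(v_s,\vb_y)$ with $\norm{\vb}\le9/2$ such that $-\Phi$ rises at rate $1/25$ along $\vb$ on $B$.
\end{lem}

\begin{proof}
Since $\Phi$ is Lipschitz, it suffices to bound its one-sided derivative along $\vb$ by $-1/25$ at each point of $B$. We will use that the derivative of a convex function $\chi$ at $\yb$ along $\vb_y$ is at most $\chi(\yb+\vb_y)-\chi(\yb)$.

If $\norm{\bar\yb}>3.01$, then $\Phi=|s|+H+K(\norm{\yb}-3)$ on $B$. The choice $\vb=(0,-\bar\yb/\norm{\bar\yb})$ gives a derivative of at most $-0.98K$. From now on let $\norm{\bar\yb}\le3.01$.

At any point, the derivative of $\Phi$ along $\vb$ equals that of an \emph{active piece}. This is an expression obtained by choosing, in each maximum and minimum, an argument that attains it. The \emph{outer piece} $|s|+H+K(\norm{\yb}-3)$ can be active only where $\norm{\yb}\ge3-3H/K=23/8$. All other pieces can be active only where $\norm{\yb}\le3$, and there $D_i\le4$ for all $i$. They are of five types.
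\begin{enumerate}
\item The piece $-s$ is active only where $\Gamma=0$.
\item The piece $|s|+H$ is active only where $\Gamma\ge H$. Some term of $\Gamma$ is then positive, which forces $s\ge12$.
\item For $i\le n$, the piece $Kt_i-s$ is active only where $0\le t_i\le D_i-\frac12$. There $W_i\ge1/4$.
\item The piece $Kt_{n+1}-s$ is not active on $B$. If it were, \eqref{low} would give $0\le t_{n+1}\le1/8$ and $V_n\le K/8$. Then $16\le t_n<20$ and so $D_n\le5/8$, whereas $D_n\ge0.74$ on $B$.
\item The \emph{distance pieces} $W_i-s$, $K(D_i-\frac12)-s$ and $K(D_i-\frac12+20-t_i)-s$ require $W_i\ge0$ or $V_i\ge0$. They are active only where $D_i\ge1/4$ and $-4\le t_i\le24$.
\end{enumerate}

The intervals $[16i-4,16i+24]$ for different $i$ of the same parity are at distance at least $4$ from each other. So at most one index of each parity has a distance piece that is active somewhere on $B$. Let $\yb^*$ have the corresponding vectors $\ub_i$ as its two parts, with $0$ where there is no such index. Set
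\[
\vb_y=\yb^*-\bar\yb,\qquad
v_s=\begin{cases}1/10&\text{if $\Gamma$ vanishes somewhere on $B$,}\\-1/10&\text{otherwise.}\end{cases}
\]
Then $\norm{\vb_y}\le3.01+\sqrt2$ and $\norm{\vb}\le9/2$. On $B$ we have $\norm{\yb+\vb_y-\yb^*}\le0.01$.

Where a distance piece with index $i$ is active, the derivative of $D_i$ is at most $0.01-0.25=-0.24$. So $W_i-s$ has derivative at most $-0.24+0.2=-1/25$, and the other two pieces have derivative at most $-0.14K+0.1$. Where the outer piece is active, its derivative is at most $0.1+K(\sqrt2+0.01-23/8)<-1$.

It remains to treat types 1--3. If $\Gamma$ vanishes somewhere on $B$, then $\Gamma\le\sqrt2K/50<H$ and $W_i\le\sqrt2/50<1/4$ throughout $B$. Types 2 and 3 are then never active, and type 1 has derivative $-1/10$. Otherwise type 1 is never active, and types 2 and 3 have derivatives $-1/10$ and $-(K-1)/10$.
\end{proof}

\subsection{A game with noisy answers}

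Fix $\sigma>0$. Put $\kappa=1/100$, $\theta_0=\min\{1/\sigma,1/2\}$, and
\[
\bar\Phi(\xb)=\Phi(s,\yb)+\kappa(|a|+|b|),\qquad
\theta(\xb)=\frac{\bar\Phi(\xb)+\kappa a}{\sigma}-\theta_0 .
\]
Both $\bar\Phi$ and $\sigma\theta$ are $2K$-Lipschitz. Define $\theta^{(k)}$ and $\theta^+$ in the same way from $\Phi_k$ and $\Phi^+$.

In the \emph{noisy game}, a query $\xb$ is answered by the integer $\lceil\theta(\xb)+\xi\rceil$. Here $\xi$ is drawn afresh for each query from the density $\frac\pi2\sin(\pi\xi)$ on $[0,1]$. The player \emph{wins} if its output has $D_n<3/4$. The distribution function of $\xi$ is $\sin^2(\pi\xi/2)$. Hence, for every real $\vartheta$ and integer $j$,
\begin{equation}\label{channel}
\Pbb(\lceil\vartheta+\xi\rceil=j)=\psi(\vartheta+1-j)^2,\qquad
\psi(t)=\cos(\pi t/2)\,\one\{|t|\le1\}.
\end{equation}
If $\ub$ is a unit vector and $\norm{\zb-\ub}<3/4$, then $2\inner{\zb}{\ub}>\norm{\zb}^2+7/16>\norm{\zb}$. So (F2) gives
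\begin{equation}\label{cap}
\Pbb(D_i<3/4)\le e^{-m/8}\quad\text{at any point chosen independently of }\ub_i .
\end{equation}

\begin{lem}\label{lem:stage}
Let $m\ge700$ and $T_0=\lfloor10^{-4}m^2\sigma^2\rfloor$, and suppose that $T_0+1\le e^{m/16}$. Fix $\ub_1,\dots,\ub_{k-1}$. A deterministic player makes $T_0$ adaptive queries, answered with $\theta^{(k)}$ in place of $\theta$, and then lists $T_0+1$ points. The probability that a listed point has $D_k<3/4$ is at most $1/20$.
\end{lem}

\begin{proof}
For a sequence $\omega$ of answers, let $A_\omega(\ub_k)$ be the square root of its probability given $\ub_k$. By \eqref{sandwich}, only finitely many sequences of each length are possible. By \eqref{channel}, appending an answer $j$ gives $A_{\omega j}=A_\omega B_j$. Here each $B_j\ge0$ is a $\frac{\pi}{2\sigma}$-Lipschitz function of $\ub_k$, and $\sum_jB_j^2=1$.

At almost every point of the sphere, $\sum_jB_j\nabla B_j=0$. At most two of the $B_j$ are nonzero there. The others are at a minimum and have zero gradient. Thus
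\[
\sum_j\norm{\nabla A_{\omega j}}^2=\norm{\nabla A_\omega}^2+A_\omega^2\sum_j\norm{\nabla B_j}^2
\le\norm{\nabla A_\omega}^2+\frac{5A_\omega^2}{\sigma^2}.
\]
By induction, $\sum_\omega\norm{\nabla A_\omega}^2\le5T_0/\sigma^2$, where the sum is over sequences of length $T_0$. The log-Sobolev inequality in (F2) now bounds the mutual information between $\ub_k$ and the answers:
\[
\mathcal I=\sum_\omega\operatorname{Ent}(A_\omega^2)\le\frac{10\,T_0}{(m-1)\sigma^2}\le\frac m{500}.
\]
Let $P$ be the probability in the statement. If the answers were independent of $\ub_k$, the same event would have probability at most $(T_0+1)e^{-m/8}\le e^{-m/16}$, by \eqref{cap}. The data processing inequality gives $\mathcal I\ge Pm/16-\log2$. Hence $P\le16/500+(16\log2)/m\le1/20$.
\end{proof}

\begin{lem}\label{lem:game}
Let $m\ge700$, $n\ge2$ and $T=\lfloor nT_0/2\rfloor$, with $T_0$ as above. Suppose that $(T+1)n\le e^{m/16}$. Then every player with at most $T$ queries wins the noisy game with probability at most $1/8$.
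\end{lem}

\begin{proof}
We may assume that the player is deterministic, and we treat its output as a last, unanswered query. Consider a modified game with a counter $k$, initially $1$. When a query arrives, the counter is increased as long as $k\le n$ and $D_k<3/4$ at that query. If the counter reaches $n+1$, the game ends. Otherwise the query is answered with $\theta^{(k)}$.

Call it a \emph{jump} if, after the counter is updated, the query has $D_j<3/4$ for some $j>k$. The modified game does not read $\ub_j$ while the counter is below $j$. So by \eqref{cap}, a jump occurs with probability at most $(T+1)ne^{-m/8}\le1/40$. Use the same noise in both games. By Lemma~\ref{lem:hide}, their answers agree until a jump occurs or the modified game ends. A win in the noisy game therefore implies a jump, or that the counter reaches $n+1$.

Stage $k$ is the period during which the counter equals $k$. Call it \emph{short} if it ends after at most $T_0$ answers. Condition on $\ub_1,\dots,\ub_{k-1}$ and on the history at the moment when stage $k$ begins. The vector $\ub_k$ has not been read, so it is still uniform. Imagine giving the next $T_0$ answers with $\theta^{(k)}$ regardless of the counter, and list the pending query together with the following $T_0$ queries. If the player stops earlier, repeat its last point. If the stage is short, some listed point has $D_k<3/4$. By Lemma~\ref{lem:stage}, stage $k$ is reached and is short with probability at most $1/20$.

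If the counter reaches $n+1$ within $T\le nT_0/2$ answers, at least $n/2$ stages are short. By Markov's inequality this has probability at most $1/10$. Finally, $1/10+1/40=1/8$.
\end{proof}

\subsection{Building the noise into the function}

\begin{lem}\label{lem:embed}
For all $d\ge7$, $n\ge1$, $\sigma>0$ and $T$, there are a finite number $L_0$ and a random function $f$, defined jointly with $\ub_1,\dots,\ub_n$, with the following properties.
\begin{itemize}
\item[(a)] Every realization is $L_0$-Lipschitz and satisfies $f(0)=0$ and $0\le f-\bar\Phi+\sigma\theta_0\le2\sigma$.
\item[(b)] Every $(\delta_0,\epsilon_0)$-Goldstein stationary point of $f$ has $D_n<3/4$.
\item[(c)] For every deterministic local algorithm with at most $T$ queries, there is a randomized player of the noisy game with at most $T$ queries whose output, under a suitable coupling, equals that of the algorithm on $f$ with probability at least $7/8$.
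\end{itemize}
\end{lem}

\begin{proof}
\textbf{Construction.}
Let $\eta\in(0,1/10)$ be a small number, to be chosen in terms of $d,n,\sigma,T$. Draw the following, independently of each other and of the $\ub_i$:
\begin{itemize}
\item $\rb$ uniform on $[-\frac1{5\sqrt d},\frac1{5\sqrt d}]^{d-1}$, so that $\norm{\rb}\le1/5$;
\item $\tau_0$ uniform on $[0,1/2]$;
\item copies $\xi_k$ of $\xi$ for the integers $k\ne0$. We put $\xi_0=0$.
\end{itemize}
Define two continuous functions on $\R$. The function $\Xi$ equals $\xi_k$ on $[k,k+1-\eta]$, the function $S$ equals $k$ on $[k-1+\eta,k]$, and both are affine on each remaining interval. Both are $\eta^{-1}$-Lipschitz. Moreover, $S$ is nondecreasing and $t\le S(t)\le t+1$. Set
\[
\tau(\xb)=\tau_0+\eta^{-2}\big(b+\inner{\rb}{(a,s,\yb)}\big),\qquad
f(\xb)=\sigma\,S\big(\theta(\xb)+\Xi(\tau(\xb))\big)-\kappa a .
\]

\textbf{Part (a).}
We may take $L_0=\eta^{-1}(2K+2\sigma\eta^{-3})+\kappa$. We have $f(0)=\sigma S(-\theta_0)=0$. The two-sided bound follows from $t\le S(t)\le t+1$ and $0\le\Xi\le1$.

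\textbf{Part (b).}
Let $D_n\ge3/4$ at $\xb$, and take $\vb$ from Lemma~\ref{lem:valley}. Put
\[
\bar\vb=(1,v_b,\vb),\qquad v_b=-\inner{\rb}{(1,\vb)} .
\]
Then $|v_b|\le1$ and $\norm{\bar\vb}<5$, and $\tau$ is constant along $\bar\vb$. On $\B_{2\delta_0}(\xb)$, the function $\sigma\theta$ changes along $\bar\vb$ at a rate of at most $-1/25+3\kappa<0$. Since $S$ is nondecreasing, $-f$ rises at rate $\kappa$ along $\bar\vb$ on this ball. We have $\kappa/\norm{\bar\vb}>\epsilon_0$, so $\xb$ is not stationary, by Lemma~\ref{lem:mono}.

\textbf{Part (c).}
We say that the oracle \emph{answers $j$} if it gives the answer that belongs to the affine function $\sigma j-\kappa a$. Extend the algorithm arbitrarily to sequences of such answers on which it is undefined.

Call $j$ \emph{allowed} at $\xb$ if $j=\lceil t\rceil$ for some $t\in[\theta^+(\xb)-3H/\sigma,\ \theta^+(\xb)+1]$. There are at most $3H/\sigma+3$ allowed integers. Let $X$ consist of the origin and all points that the algorithm can query when it receives only allowed answers. The set $X$ is deterministic, and $|X|\le(3H/\sigma+3)^{T+1}$.

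The \emph{cell} of $\xb$ is $k(\xb)=\lfloor\tau(\xb)\rfloor$. The origin lies in cell $0$. Let $L_\theta=2K/\sigma$, a Lipschitz constant of $\theta$. Consider three bad events.
\begin{itemize}
\item[(B1)] For some $\xb\in X$, the fractional part of $\tau(\xb)$ exceeds $1-\eta$. By the choice of $\tau_0$, this has probability at most $2|X|\eta$.
\item[(B2)] Two points of $X$ at distance more than $\eta$ share a cell. Let $b'$ and $\zb'$ be the differences of their coordinates $b$ and $(a,s,\yb)$. Sharing a cell requires $|b'+\inner{\rb}{\zb'}|<\eta^2$. This is impossible if $\norm{\zb'}\le\eta/2$, since the left side is then at least $\eta/2-\eta/10$. Otherwise some coordinate of $\zb'$ exceeds $\eta/(2\sqrt d)$ in absolute value. Conditioning on the other coordinates of $\rb$ bounds the probability by $10d\eta$. So (B2) has probability at most $10d|X|^2\eta$.
\item[(B3)] For some $\xb\in X$ with $k(\xb)\ne0$, the number $\theta(\xb)+\xi_{k(\xb)}$ is within $(1+L_\theta)\eta$ of an integer. The density of $\xi$ is at most $\pi/2$, so this has probability at most $\pi(1+L_\theta)|X|\eta$.
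\end{itemize}
Using the bound on $|X|$, choose $\eta$ so that these three probabilities sum to at most $1/8$ and $(1+2L_\theta)\eta<\theta_0$. This choice does not depend on the algorithm.

Suppose that no bad event occurs. A point of $X$ in cell $0$ is within $\eta$ of the origin, where $\theta=-\theta_0$. So for \emph{every} $\xb\in X$, the number $\theta(\xb)+\Xi(\tau(\xb))=\theta(\xb)+\xi_{k(\xb)}$ is at distance more than $(1+L_\theta)\eta$ from the integers. This has two consequences.
\begin{itemize}
\item By continuity, $f$ coincides near $\xb$ with $\sigma j(\xb)-\kappa a$, where $j(\xb)=\lceil\theta(\xb)+\xi_{k(\xb)}\rceil$. This integer is allowed, by \eqref{sandwich}.
\item Two points of $X$ in the same cell have the same $j(\xb)$, because their values of $\theta$ differ by at most $L_\theta\eta$.
\end{itemize}
By induction, the run of the algorithm on $f$ queries only points $\xb\in X$ and receives the answers $j(\xb)$.

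The player draws $\rb$ and $\tau_0$ itself, records the integer $0$ for cell $0$, and simulates the algorithm. If a query lies in a cell with a recorded integer, the player answers that integer. Otherwise it passes the query to the noisy game, records the reply for that cell, and answers it.

Couple the two runs by using $\xi_k$ as the noise when cell $k$ is first visited. Each $\xi_k$ is read at most once, and the choice of the next cell does not depend on the unread variables. So the variables read are independent copies of $\xi$, as the game requires. Outside the bad events, the two runs coincide.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

For $f$ from Lemma~\ref{lem:embed}, put
\begin{equation}\label{scale}
\hat f(\xb)=\frac{\delta\epsilon}{\delta_0\epsilon_0}\,f\Big(\frac{\delta_0}{\delta}(\xb-\xb_1)\Big).
\end{equation}
This multiplies values by $10^5\delta\epsilon$ and slopes by $500\epsilon$. The $(\delta,\epsilon)$-stationary points of $\hat f$ correspond to the $(\delta_0,\epsilon_0)$-stationary points of $f$. The function $\hat f$ is $L_f$-Lipschitz with $L_f=500\epsilon L_0$, and it is coercive by \eqref{sandwich} and Lemma~\ref{lem:embed}(a).

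Let $n$ be the largest integer with $K=384(n+2)\le N/(2\cdot10^5)$, and let
\[
\sigma=\frac{\bar L}{4\cdot10^5\sqrt d\,\epsilon}\le\frac N{4\cdot10^5}.
\]

\textbf{The gap.}
By \eqref{sandwich} and Lemma~\ref{lem:embed}(a), $f\ge-2H-1$ everywhere and $f\le H+2+2\sigma$ on $\B_{\delta_0}(0)$. So
\[
\sup_{\B_\delta(\xb_1)}\hat f-\inf\hat f\le10^5(K+2\sigma)\delta\epsilon\le\Delta .
\]

\textbf{The coarse slope.}
We have $|f(\xb)-f(\xb')|\le2K\norm{\xb-\xb'}+2\sigma$. Since $10^3K\epsilon\le N\epsilon\le L$,
\[
|\hat f(\xb)-\hat f(\xb')|\le10^3K\epsilon\norm{\xb-\xb'}+2\cdot10^5\sigma\delta\epsilon
\le L\big(\norm{\xb-\xb'}+\delta/\sqrt d\big).
\]

\textbf{The number of queries.}
We have $N\le\bar L/\epsilon\le\sqrt dN$. If the constant $C$ of the theorem is large enough, then $n\ge2$ and $m\ge700$. Moreover, $n$ is of order $N$ and $T_0$ is of order $d\bar L^2/\epsilon^2$. Hence
\[
c\,\frac{d\Delta\bar L^2}{\delta\epsilon^3}\le T=\lfloor nT_0/2\rfloor\le d^2N^3 .
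\]
The hypotheses $N\ge C$ and $d\ge C\log N$ then give $(T+1)n\le e^{m/16}$.

By Lemmas~\ref{lem:game} and~\ref{lem:embed}, every deterministic local algorithm with at most $T$ queries outputs a stationary point of the random function $\hat f$ with probability at most $1/8+1/8$. The distribution of $\hat f$ does not depend on the algorithm. Averaging over the seed gives the same bound for a randomized algorithm, and so some realization of $\hat f$ has the required property. \qed

\subsection{Proof of Theorem~\ref{thm:point}}

Take $n=1$, so that $H=48$, and let $\sigma=80H(T+1)$. By Lemma~\ref{lem:embed}(a), $f(0)-\inf f\le2H+1=97$. The function \eqref{scale} is therefore coercive and satisfies $\hat f(\xb_1)-\inf\hat f\le10^7\delta\epsilon\le\Delta$.

By \eqref{sandwich}, $|\theta-\theta^+|\le3H/\sigma$. With the same noise, the answers computed from $\theta$ and from $\theta^+$ differ at a given query with probability at most $\frac\pi2\cdot3H/\sigma\le5H/\sigma$. So the two runs of a player with $T$ queries differ with probability at most $1/16$.

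In the run answered with $\theta^+$, the output is independent of $\ub_1$. By \eqref{cap} and $m\ge23$, it has $D_1<3/4$ with probability at most $1/16$. Every player thus wins the noisy game with probability at most $1/8$. Lemma~\ref{lem:embed} and the averaging argument above complete the proof. \qed

\end{document}
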